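# From Base 2 to Base 3/2: The Limits of Stable Straight-Line Programs for Background SHAP

Claude

*Autonomous unpublished manuscript*

## Abstract

Background SHAP explains a tree model by filling in absent features from a background dataset. WoodelfHD computes it with a preprocessing step that handles one leaf at a time. A leaf $l$ whose path has $k_l$ unique features costs $2^{k_l}$ multiplications per feature. We ask how much can be saved by sharing multiplications between leaves without giving up numerical accuracy.

We study straight-line programs, without division or branching, that map leaf values and background counts to a table of Shapley values. A program is *stable* if its first-order rounding error is at most a multiple of the total magnitude of the terms in the Shapley formula. WoodelfHD is stable. We prove that on **every** decision tree, a stable program for the root feature needs at least $\frac23\sum_l(3/2)^{k_l}$ multiplications. The base $3/2$ is best possible: a stable Strassen-like scheme attains it on oblivious trees with distinct features. On all oblivious trees of depth $D$, this scheme lowers the preprocessing bound from $O(4^DD^2)$ to $O(3^DD^2)$. When every feature of an oblivious tree has two thresholds, however, no stable program for one feature's table saves a single multiplication.

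Exponential bounds also hold for bilinear programs under weaker accuracy requirements. If the mean relative error is amplified only subexponentially in the depth, the base is at least $\sqrt2$ on trees with binary features. If only the absolute error is controlled in this way, the base approaches $2$ on sufficiently fine grids.

| Trees | Accuracy requirement | WoodelfHD | Our lower bound | Our scheme |
|---|---|---|---|---|
| Any tree | stable | $\sum_l 2^{k_l}$ | $\frac23\sum_l(3/2)^{k_l}$ | |
| Oblivious, $D$ distinct features | stable | $4^D$ | $2\cdot3^{D-1}$ | $2\lceil D/2\rceil3^{D-1}$ |
| Grid, at least 3 bins per feature | stable | $L2^k$ | $L2^k$ | |
| Any tree on binary features | mean amplification $G$ | $\sum_l2^{k_l}$ | $\sum_l(\sqrt2-\delta)^{k_l}/(2DG)^{\kappa(\delta)}$ | |
| Grid, $q\ge q_0(\delta)$ bins per feature | absolute amplification $G$ | $L2^k$ | $L(2-\delta)^k/(2kG)^3$ | |

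**Table 1.** Multiplications of two input-dependent values in a straight-line program for the root feature's table. The fourth row assumes that the absolute amplification is finite, as it is for every bilinear program. Sections 2 and 5 give the definitions.

## 1 Introduction

SHAP divides a model's prediction among its features using Shapley values. For tree ensembles, the Background variant was first computed by visiting every pair of a consumer row (a row to be explained) and a background row [3]. PLTreeSHAP [4] and Woodelf [2] avoid these pairs by summarizing the background in precomputed tables. WoodelfHD, due to Wettenstein, Nadel and Boker [1], builds the tables in time $O(TL2^DD^2)$. Its authors ask whether the exponential factor can be removed, or whether a lower bound prevents this.

WoodelfHD treats the leaves separately. For one leaf, the factor $2^{k_l}$ is the rank of the matrix that the algorithm applies. But leaves share features and thresholds, so it is unclear whether their costs must add up.

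The extreme case is an *oblivious* tree, the kind used by CatBoost, in which all nodes of a level apply the same split. Such a tree has at most $2^D$ leaf values, $2^D$ background counts and $2^D$ table entries per feature. Counting independent inputs or outputs therefore gives no bound above $2^D$. Yet WoodelfHD takes $O(4^DD^2)$ time on such a tree, and the dedicated method of Filom et al. [5] takes $O(6^DD)$.

Accuracy is a second concern. Several fast SHAP formulas are exact on paper but lose their digits in floating point [6, 7]. For matrix multiplication, Miller [11] proved that a componentwise error guarantee forces the classical number of multiplications. Later work relates the error of a bilinear algorithm to the size of its coefficients [12, 13]. We follow Miller's approach to measure how far the preprocessing of WoodelfHD can be improved while remaining accurate.

> **Notation.** $n,m$: numbers of consumer and background rows. $T$: number of trees. $D$: depth. $L$: number of leaves. $k$: number of features in a tree. $k_l$: number of unique features on the path to leaf $l$.

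### 1.1 Our Contributions

All our lower bounds concern straight-line programs in the standard first-order model of rounding.

- **A limit for every tree (Theorem 1).** Among stable programs, sharing between leaves can lower the base from $2$ to $3/2$ at best. A feature that a leaf bounds from both sides keeps its full factor $2$.
- **A matching scheme (Theorem 2).** For every oblivious tree, we determine the optimal number of multiplications of a stable program up to a factor $\lceil k/2\rceil$. The scheme explains an ensemble of such trees in $O((n+m)TD+T3^DD^2)$ operations.
- **Trade-offs between speed and accuracy (Theorems 3 and 4).** Exponential bounds remain when the error is controlled only on average (binary features), or only in absolute terms (fine grids). Beating these bounds by an exponential factor costs a linear number of bits of precision.

Some accuracy requirement is necessary, as the end of Section 4 shows. Our bounds do not cover algorithms that divide or branch on the data, so they answer the question of [1] only within this model.

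### 1.2 Key Ideas

1. Each multiplication serves a product set of consumers, background rows and leaves. In a stable program, every pair of rows in this set must be able to reach every leaf in it.
2. We push rows out of each leaf in one fixed direction per feature. No two of the resulting cases can share a multiplication. Choosing the directions at random gives the base $3/2$.
3. One level of an oblivious tree involves four products of a leaf slice and a background slice. Three suffice, with no subtraction.
4. Under weaker guarantees, a multiplication may also serve unreachable leaves, at a cost in error. We bound its useful part by an inequality for one feature and extend the inequality by induction.

## 2 WoodelfHD as a Straight-Line Program

This section fixes the model and explains why WoodelfHD belongs to it.

**Tables.** The thresholds of a tree cut each feature $j\in\{1,\dots,k\}$ into $q_j\ge2$ ordered *bins*. A *cell* is a choice of one bin per feature. We identify each row with its cell and discard empty leaves. Each leaf $l$ is then a product of intervals of bins $I_{l,j}$, and the leaves partition the cells.

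A *grid tree* is a tree whose leaves are single cells. Every oblivious tree is a grid tree.

Let $w_l$ be the value of leaf $l$, and let $w(z)$ be the value of the leaf containing cell $z$. Let $f_b\ge0$ be the background weight in cell $b$. The weights need not sum to one. Write $(x_S,b)$ for the cell that agrees with $x$ on $S$ and with $b$ elsewhere.

Fix a feature $i$. Its *table* lists, for every cell $x$, the Shapley value

$$
\phi_x(w,f)=\sum_b f_b\sum_{S\not\ni i}c_S\,\bigl(w(x_{S\cup\{i\}},b)-w(x_S,b)\bigr),
\qquad c_S=\int_0^1t^{|S|}(1-t)^{k-1-|S|}\,dt. \tag{1}
$$

The integral form of the weights is due to Owen [10]. The *magnitude* $\Phi_x(w,f)$ is the same sum with the difference replaced by $|w(x_{S\cup\{i\}},b)|+|w(x_S,b)|$.

**Definition 1 (Reaching).** A pair of cells $(x,b)$ *reaches* leaf $l$ if, for every feature $j$, at least one of $x_j,b_j$ lies in $I_{l,j}$.

We test programs on unit vectors $w=e_l$ and $f=e_b$, that is, on one leaf and one background row. With brackets denoting indicators, (1) becomes

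$$
\phi_x(e_l,e_b)=\bigl([x_i\in I_{l,i}]-[b_i\in I_{l,i}]\bigr)\int_0^1\prod_{j\ne i}\bigl(t[x_j\in I_{l,j}]+(1-t)[b_j\in I_{l,j}]\bigr)\,dt. \tag{2}
$$

If $(x,b)$ does not reach $l$, then $\Phi_x(e_l,e_b)=0$.

Suppose instead that it reaches $l$ and that exactly one of $x_i,b_i$ lies in $I_{l,i}$. Let $d\le k_l-1$ count the other features $j$ for which exactly one of $x_j,b_j$ lies in $I_{l,j}$. The integral in (2) equals $1/\bigl((d+1)\binom dp\bigr)$ for some $0\le p\le d$. Hence

$$
|\phi_x(e_l,e_b)|\ge 2^{-d}/k_l. \tag{3}
$$

**Definition 2 (Program).** A *program* is a fixed sequence of operations $+,-,\times$ on the inputs $w,f$ and on real constants. In exact arithmetic it outputs $\phi_x(w,f)$ for every cell $x$. It may depend arbitrarily on the splits of the tree. A *product* is a multiplication whose operands both depend on the inputs. We write $R$ for the number of products.

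Linear operations are free in our lower bounds. In particular, nothing is charged for counting decision patterns or for adding up the contributions of the leaves.

Rounding multiplies the result of each operation $g$ by $1+\delta_g$, where $\delta_g$ is arbitrary subject to $|\delta_g|\le u$. Let $\hat\phi_x$ be the rounded output. To first order in $u$, its worst error is $uE_x(w,f)$, where

$$
E_x(w,f)=\sum_g\left|\frac{\partial\hat\phi_x}{\partial\delta_g}\right|\quad\text{evaluated at }\delta=0 .
$$

**Definition 3 (Accuracy).** A program is *stable with factor $G$* if $E_x(w,f)\le G\,\Phi_x(w,f)$ for all $x$, $w$ and $f\ge0$. It is *stable* if this holds for some finite $G$. Its *absolute amplification* $G_{\rm abs}$ is the least $G$ such that $E_x(w,f)\le G\|w\|_\infty\|f\|_1$ for all $x$, $w$ and $f\ge0$.

Stability with factor $G$ implies $G_{\rm abs}\le2G$. A *bilinear* program multiplies linear forms in $w$ by linear forms in $f$ and combines the results linearly. Every such program has finite $G_{\rm abs}$.

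**A test for stability.** Expand a rounded output of a bilinear program without collecting terms. Each term is a constant times $w_lf_b$ times some factors $1+\delta_g$. Suppose that each term has at most $h$ such factors, and that at $\delta=0$ the absolute values of the terms sum to at most $\Phi_x$. Differentiating term by term gives $E_x\le h\Phi_x$.

**WoodelfHD.** For each leaf with $i$ on its path, WoodelfHD performs four steps:

1. It sums the background weight compatible with each coalition of path features.
2. It scales these sums by signed Shapley weights.
3. It adds the coalitions compatible with each consumer pattern.
4. It multiplies the $2^{k_l}$ results by $w_l$.

The leaf thus costs $2^{k_l}$ products. The expanded terms are those of (1), grouped by leaf and by coalition of path features, so WoodelfHD passes the test.

All our lower bounds start from the following normal form. It adapts an argument of Miller [11] and is proved in Appendix A.

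**Lemma 1.** If a program has $R$ products and $G_{\rm abs}<\infty$, then there are linear forms $\alpha_r,\beta_r$ and numbers $\gamma_r(x)$ such that

$$
\phi_x(w,f)=\sum_{r=1}^R\gamma_r(x)\beta_r(f)\alpha_r(w),
\qquad
\sum_{r=1}^R|\gamma_r(x)\beta_r(f)\alpha_r(w)|\le E_x(w,f).
$$

We abbreviate $\alpha_r(e_l)$ to $\alpha_r(l)$, and $\beta_r(e_b)$ to $\beta_r(b)$.

## 3 A Lower Bound for Every Tree

Suppose that one product serves two triples $(x,b,l)$ and $(x',b',l')$. It then also serves every *mixture* of them, meaning every triple that takes each of its three entries from either one.

If the rows of a mixture do not reach its leaf, the unwanted contribution must be cancelled elsewhere. Cancellation leaves a rounding error where the magnitude is zero, and stability forbids this. We can therefore use fooling sets, as in communication complexity [14].

**Definition 4 (Fooling set).** A set of triples $(x,b,l)$ is a *fooling set* if:

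- $\phi_x(e_l,e_b)\ne0$ for each triple in the set;
- every two distinct triples have a mixture whose pair does not reach its leaf.

**Lemma 2.** A stable program has at least as many products as any fooling set has triples.

*Proof.* Say that product $r$ of Lemma 1 serves $(x,b,l)$ if $\gamma_r(x)\beta_r(b)\alpha_r(l)\ne0$. Every triple of the fooling set is served, since its Shapley value is nonzero.

If $(x,b)$ does not reach $l$, stability gives $E_x(e_l,e_b)=0$, so no product serves $(x,b,l)$. A product serving two triples serves all their mixtures. It therefore serves at most one triple of the fooling set. ∎

Let $a_l\le k_l$ be the number of features that the path to $l$ bounds both from below and from above.

**Theorem 1.** For every decision tree and every feature $i$, a stable program for the table of $i$ satisfies

$$
R\ \ge\ \frac23\sum_{l}2^{a_l}\Bigl(\frac32\Bigr)^{k_l-a_l},
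$$

where the sum is over the leaves with $i$ on their path. For the root feature, these are all the leaves.

*Proof.* For each feature, either keep the order of its bins or reverse it. Let $U_l$ be the set of features $j$ for which $I_{l,j}$ excludes the last bin in the chosen order. Fix a cell $y^l$ in each leaf $l$.

*The triples.* For each leaf with $i\in U_l$ and each $S\subseteq U_l$, start from $x=b=y^l$. Move $b_j$ to the last bin for $j\in S$, and move $x_j$ to the last bin for $j\in U_l\setminus S$.

Then $\min(x_j,b_j)=y^l_j$ for all $j$. The pair reaches $l$, and exactly one of $x_i,b_i$ lies in $I_{l,i}$. By (3), $\phi_x(e_l,e_b)\neq0$.

*They form a fooling set.* Let $(x,b,l)$ and $(x',b',l')$ come from different choices $(l,S)$ and $(l',S')$. Suppose that in every mixture the pair reaches the leaf.

Fix a feature $j$, and assume by symmetry that $y^l_j\le y^{l'}_j$. Since $(x',b')$ reaches $l$, the interval $I_{l,j}$ contains a bin at or after $y^{l'}_j$. It also contains $y^l_j$, so it contains $y^{l'}_j$. Thus $I_{l,j}$ meets $I_{l',j}$ for every $j$. Distinct leaves are disjoint, so $l=l'$.

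It follows that $S\ne S'$, say $j\in S\setminus S'$. Both $x'_j$ and $b_j$ are then the last bin. So $(x',b)$ does not reach $l$, a contradiction.

*Counting.* The set has $\sum_l[i\in U_l]\,2^{|U_l|}$ triples. Choose the orders independently and uniformly at random. A feature bounded from both sides always belongs to $U_l$, and a feature bounded from one side belongs to it with probability $1/2$.

In the expectation for leaf $l$, a path feature $j\ne i$ therefore contributes a factor $2$ or $3/2$, respectively. Feature $i$ contributes $2$ or $1$. Some choice of orders achieves at least the expectation, and Lemma 2 completes the proof. ∎

## 4 Strassen-Like Multiplication Across Leaves

The scheme of WoodelfHD makes two recursive calls per feature within one leaf. Each binary level of an oblivious tree also doubles the number of leaves, giving a factor of four per level. We now handle all leaves together and reduce this factor to three.

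**The operation.** On a grid tree, both $w$ and $f$ are arrays indexed by cells. For $t\in[0,1]$, define the array $w*f$ by

$$
(w*f)(x)=\sum_{b,z}f_b\,w(z)\prod_j\bigl(t[z_j=x_j]+(1-t)[z_j=b_j]\bigr).
$$

Slice $w$, $f$ and $h=w*f$ along one feature, and let $\bar f$ be the sum of the slices of $f$. With $*$ now acting on the remaining features, the slices of $h$ are

$$
h_y=t\,(w_y*\bar f)+(1-t)\sum_{y'}w_{y'}*f_{y'}. \tag{4}
$$

For a feature with $q$ bins, this takes $2q$ recursive calls. For $q=2$, the two slices are

$$
\begin{aligned}
h_0&=w_0*f_0+t\,w_0*f_1+(1-t)\,w_1*f_1,\\
h_1&=w_1*f_1+t\,w_1*f_0+(1-t)\,w_0*f_0 .
\end{aligned}
$$

The first two terms of $h_0$ share $w_0$, and the last two terms of $h_1$ share $f_0$. The remaining terms are both multiples of $w_1*f_1$. Three calls therefore suffice.

```
Algorithm 1: Mix(w, f), computing w * f for a fixed t

if no feature remains: return w · f
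slice w and f along the next feature, which has q bins
if q = 2:
    P1 = Mix(w0, f0 + t·f1)
    P2 = Mix(w1, f1)
    P3 = Mix((1−t)·w0 + t·w1, f0)
    return (P1 + (1−t)·P2,  P2 + P3)
else:
    return the slices given by (4), using 2q calls to Mix
```

**From Mix to Shapley values.** Slice along feature $i$ first. By (1), the slice of the table at bin $y$ is $\int_0^1\psi_y\,dt$, where

$$
\psi_y=w_y*\bar f-\sum_{y'}w_{y'}*f_{y'}.
$$

This takes $2q_i$ calls to Mix. If $q_i=2$, two calls suffice, because $\psi_0=(w_0-w_1)*f_1$ and $\psi_1=(w_1-w_0)*f_0$.

The integrand has degree at most $k-1$ in $t$. Gauss–Legendre quadrature with $\lceil k/2\rceil$ nodes integrates it exactly, and has positive weights and nodes in $[0,1]$. Quadrature is used in the same way for Path-Dependent SHAP in [6, 8, 9].

Define $\rho=r_1\cdots r_k$, where $r_j$ is the number of calls made at feature $j$:

$$
r_j=\begin{cases}2q_j&\text{if }q_j\ge3,\\ 3&\text{if }q_j=2\text{ and }j\ne i,\\ 2&\text{if }q_j=2\text{ and }j=i.\end{cases}
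$$

**Theorem 2.** On a grid tree, every stable program for the table of feature $i$ has at least $\rho$ products. The scheme above has $\lceil k/2\rceil\rho$ products and $O(k\rho)$ operations in total. It is stable with factor $O(\sum_jq_j)$.

*Proof. Cost.* Each quadrature node takes $\rho$ products. Number the features so that $i=1$. At feature $j$ there are $r_1\cdots r_{j-1}$ calls, each performing $O(q_j\cdots q_k)$ linear operations. Since $q_1\le r_1$ and $q_j\le\frac23r_j$ for $j>1$, these costs are bounded by a geometric series with sum $O(\rho)$.

*Stability.* All constants are nonnegative, and subtraction occurs only at feature $i$. Replace these subtractions by additions and $w$ by $|w|$. The program then outputs at most $\Phi_x$. Each expanded term passes through $O(q_j)$ operations at feature $j$ and $O(k)$ operations in the quadrature. The test of Section 2 gives the stated factor.

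*Lower bound.* For each feature $j$, we list $r_j$ triples of bins $(x_j,b_j,z_j)$ with $z_j\in\{x_j,b_j\}$. Every two triples in a list will have a mixture that violates this condition.

- If $q_j=2$, take $(0,1,0)$ and $(1,0,0)$, and also $(1,1,1)$ when $j\ne i$. Every two of these have the mixture $(1,1,0)$.
- If $q_j\ge3$, take $(z,z+1,z)$ and $(z+1,z,z)$ for each $z$ modulo $q_j$. The two triples with the same $z$ have the mixture $(z+1,z+1,z)$. For $z\ne z'$, exchanging the last entries preserves the condition in both triples only if $z'=z+1$ and $z=z'+1$. This is impossible for $q_j\ge3$.

Choosing one listed triple per feature gives $\rho$ triples of cells. Every two differ at some feature, so they have a mixture whose pair does not reach its leaf. Each has $x_i\ne b_i$, so its Shapley value is nonzero by (3). They form a fooling set, and Lemma 2 applies. ∎

The theorem has three consequences.

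**The base $3/2$ is attained.** For an oblivious tree with $D$ distinct features, $\rho=2\cdot3^{D-1}=\frac23L(3/2)^D$. This is exactly the bound of Theorem 1. For Banzhaf values, the integral in (1) is replaced by evaluation at $t=1/2$. Both parts of the proof still apply, and the optimum is exactly $\rho$.

**Every oblivious tree takes $O(3^DD^2)$ operations.** A feature split at $d$ levels has at most $d+1$ bins, so its $r_j$ is at most $3^d$. Hence $\rho\le3^D$, and all tables together take $O(3^DD^2)$ operations with stability factor $O(D)$. As in [5], each row then needs only $O(D)$ operations per tree, to find its cell and update a count or read the tables.

**With three bins per feature, nothing can be saved.** If every $q_j\ge3$, then $\rho=L2^k$. This is precisely the number of products that WoodelfHD uses for one table.

*Remark (accuracy is needed).* Put $\Delta=w_1-w_0$ at a binary level. Then $h_1=h_0+t\,\Delta*\bar f$, and

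$$
(\Delta+\varepsilon w_0)*(\bar f+\varepsilon(1-t)f_1)\equiv\Delta*\bar f+\varepsilon h_0\pmod{\varepsilon^2}.
$$

Up to linear maps, a block of $j$ such levels is therefore a multiplication in $\mathbb R[\varepsilon_1,\dots,\varepsilon_j]/(\varepsilon_1^2,\dots,\varepsilon_j^2)$, that is, a subset convolution. The algorithm of Björklund et al. [15] uses cancellation to perform it with $O(j^22^j)$ products instead of $3^j$. Theorem 1 is thus false without an accuracy requirement.

## 5 Trading Accuracy for Speed

Stability allows no error at all from an unreachable leaf. This section drops that demand and shows that large savings still require large errors.

Both proofs use two elementary inequalities, valid for $s_r\ge0$ and $0<\theta<1$:

$$
\Bigl(\sum_{r=1}^Rs_r\Bigr)^\theta\le\sum_{r=1}^Rs_r^\theta\le R^{1-\theta}\Bigl(\sum_{r=1}^Rs_r\Bigr)^\theta. \tag{5}
$$

The first distributes each Shapley value among the products. The second turns a bound on the total error into a bound on $R$.

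### 5.1 Mean Relative Error

Suppose that all features are binary, meaning $q_j=2$, and let $i$ be the root feature. After removing redundant splits, no path tests a feature twice. Expectations are over independent uniform cells $x$ and $b$. By (2), $\mathbb E|\phi_x(e_l,e_b)|=2^{-k_l}$.

**Definition 5 (Mean amplification).** $G_{\rm mean}$ is the least $G$ such that $\mathbb E\,E_x(e_l,e_b)\le G\,\mathbb E|\phi_x(e_l,e_b)|$ for every leaf $l$.

**Theorem 3.** For every $\delta\in(0,1)$ there is a $\kappa$ with the following property. On every tree with binary features, every program for the root feature with $G_{\rm abs}<\infty$ satisfies

$$
R\ \ge\ \frac{\sum_l(\sqrt2-\delta)^{k_l}}{(2D\,G_{\rm mean})^{\kappa}}.
$$

For example, consider oblivious trees with $D$ distinct features. The scheme of Section 4 loses $O(\log D)$ bits. A bilinear program with at most $2.82^D$ products has $G_{\rm mean}=2^{\Omega(D)}$, so it loses $\Omega(D)$ bits.

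The next lemma, proved in Appendix B, limits how much of one product can fall on reachable leaves.

**Lemma 3.** For every $\eta>0$ there is a $\theta\in(0,1)$ such that the following holds with $C=((2+\eta)/4)^{1-\theta}$. For every tree with binary features, all nonnegative $\gamma,\beta$ on cells, and all nonnegative $\alpha$ on leaves,

$$
\sum_lC^{-k_l}\,\mathbb E\Bigl[[(x,b)\text{ reaches }l]\,\bigl(\gamma(x)\beta(b)\alpha(l)\bigr)^\theta\Bigr]
\le\Bigl(\mathbb E\gamma\cdot\mathbb E\beta\cdot\sum_l\alpha(l)\Bigr)^\theta .
$$

*Proof of Theorem 3.* Choose $\eta>0$ with $2\sqrt2/(2+\eta)\ge\sqrt2-\delta$, and take $\theta$ and $C$ from Lemma 3. Write $G=G_{\rm mean}$. Lemma 1 gives $G\ge1$ and, for every leaf,

$$
\sum_r\mathbb E|\gamma_r|\cdot\mathbb E|\beta_r|\cdot|\alpha_r(l)|\le G\,2^{-k_l}. \tag{6}
$$

At each path feature, both rows lie in the leaf's interval with probability $1/4$, and exactly one does with probability $1/2$. Put $A=\frac14+\frac12\,2^{-\theta}\le1$. By (3),

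$$
\mathbb E|\phi_x(e_l,e_b)|^\theta\ge\tfrac12D^{-\theta}A^{k_l}. \tag{7}
$$

Define $B$ by $B^{1-\theta}=2^\theta A/C$. The AM–GM inequality gives $2^\theta A=(2^\theta+2)/4\ge2^{(\theta-1)/2}$. Hence $B\ge2\sqrt2/(2+\eta)\ge\sqrt2-\delta$.

Let $Z=\sum_lB^{k_l}$. Then

$$
\begin{aligned}
\tfrac12D^{-\theta}Z
&\le\sum_lC^{-k_l}(2B)^{\theta k_l}\,\mathbb E|\phi_x(e_l,e_b)|^\theta\\
&\le\sum_r\Bigl(\mathbb E|\gamma_r|\cdot\mathbb E|\beta_r|\cdot\sum_l(2B)^{k_l}|\alpha_r(l)|\Bigr)^\theta\\
&\le R^{1-\theta}(GZ)^\theta .
\end{aligned}
$$

The first line follows from (7) and the definition of $B$. For the second, recall that the Shapley value vanishes unless the pair reaches the leaf. Expand it by Lemma 1, use the first inequality of (5), and apply Lemma 3 with $\alpha(l)=(2B)^{k_l}|\alpha_r(l)|$. The third line follows from the second inequality of (5) and from (6).

With $\kappa=1/(1-\theta)$, we obtain $Z\le(2DG)^\kappa R$. ∎

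### 5.2 Absolute Error

The absolute amplification compares the error only with the largest leaf value. On fine grids, even this requirement forces the base of WoodelfHD in the limit.

**Theorem 4.** On a grid tree with $k$ features and $q$ bins per feature, every program with $G_{\rm abs}<\infty$ satisfies

$$
R\ \ge\ \frac{L\,\mu_q^{\,k}}{(2k\,G_{\rm abs})^3},
\qquad
\mu_q=\frac{2(1-1/q)^4}{(1+\sqrt2\,q^{-1/12})^8}.
$$

Here $\mu_q\to2$ as $q\to\infty$. The convergence is slow, so the result is asymptotic and does not apply usefully to practical bin counts.

Let $\Omega$ be the set of triples of cells $(x,b,z)$ with $x_j\ne b_j$ and $z_j\in\{x_j,b_j\}$ for all $j$. The following counterpart of Lemma 3 is also proved in Appendix B.

**Lemma 4.** Let $C_q=q^{1/4}(1+\sqrt2\,q^{-1/12})^2$. For all real functions $\gamma,\beta,\alpha$ on cells,

$$
\sum_{(x,b,z)\in\Omega}|\gamma(x)\beta(b)\alpha(z)|^{3/4}\le C_q^{\,k}\bigl(\|\gamma\|_1\|\beta\|_1\|\alpha\|_2\bigr)^{3/4}.
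$$

*Proof of Theorem 4.* Give the leaves independent uniform values $\pm1$. Khintchine's inequality gives $\mathbb E_w|\alpha_r(w)|\ge\|\alpha_r\|_2/2$. Apply the error bound of Lemma 1 with $f=e_b$, average over $w$, and sum over all $L^2$ pairs $(x,b)$. This yields

$$
\sum_r\|\gamma_r\|_1\|\beta_r\|_1\|\alpha_r\|_2\le2G_{\rm abs}L^2 .
$$

By (3), every triple in $\Omega$ has $|\phi_x(e_z,e_b)|\ge1/(k2^k)$. Lemma 1, both inequalities of (5), and Lemma 4 now give

$$
\frac{|\Omega|}{(k2^k)^{3/4}}
\le\sum_r\sum_{\Omega}|\gamma_r(x)\beta_r(b)\alpha_r(z)|^{3/4}
\le C_q^{\,k}R^{1/4}\bigl(2G_{\rm abs}L^2\bigr)^{3/4}.
$$

Substitute $|\Omega|=(2q(q-1))^k$ and $L=q^k$, and take fourth powers:

$$
R\,(2kG_{\rm abs})^3\ge\left(\frac{2(q-1)^4}{q^2C_q^4}\right)^k=L\mu_q^{\,k}. \qquad ∎
$$

## 6 Conclusion

Among stable straight-line programs, the per-leaf base of WoodelfHD can drop from $2$ to $3/2$, and on no tree can it drop further. Both ends of this range occur among oblivious trees. With one threshold per feature, three recursive products replace four. With two thresholds per feature, WoodelfHD already uses the fewest products possible for a table.

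Several questions remain. For oblivious trees on binary features, the best base under subexponential mean amplification lies between $\sqrt2$ and $3/2$. Under absolute amplification alone, we have no bound above base $1$ for these trees. Our arguments also leave open what division and data-dependent branching can achieve.

## Appendix A: The Bilinear Normal Form

This appendix proves Lemma 1. Let $v_g$ be the polynomial in $(w,f)$ computed by operation $g$. Let $\lambda_{g,x}$ be the derivative of output $x$ with respect to a quantity added to the result of $g$. It is also a polynomial in $(w,f)$, and

$$
E_x=\sum_g|v_g\lambda_{g,x}|.
$$

**Each error term is bilinear.** Let $P=v_g\lambda_{g,x}$. For $f\ge0$ and $s,s'>0$,

$$
|P(sw,s'f)|\le G_{\rm abs}\,ss'\,\|w\|_\infty\|f\|_1 .
$$

A polynomial in $s$ that is bounded in absolute value by a multiple of $s$ on $(0,\infty)$ is itself a constant multiple of $s$. The same holds for $s'$. Thus $P(sw,s'f)=ss'P(w,f)$ on an open set, and hence identically. So $P$ is bilinear.

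**The output is a sum over products.** Write $p^{(d)}$ for the homogeneous part of degree $d$ of a polynomial $p$. At a multiplication $v_g=p_gp'_g$,

$$
v_g^{(2)}=p_g^{(0)}p_g'^{(2)}+p_g^{(2)}p_g'^{(0)}+p_g^{(1)}p_g'^{(1)} .
$$

The first two summands follow the rule by which a first-order perturbation passes through $g$ at the zero input. Additions and subtractions also treat quadratic parts and perturbations alike. Inputs and constants have no quadratic part.

The quadratic part of an output is therefore obtained by injecting $p_g^{(1)}p_g'^{(1)}$ at each product and propagating it as a perturbation. Since $\phi_x$ is homogeneous of degree two,

$$
\phi_x=\sum_{\text{products }g}\lambda_{g,x}(0)\,p_g^{(1)}p_g'^{(1)}. \tag{8}
$$

**Each nonzero summand is an error term.** If a summand of (8) is nonzero, then $p_gp'_g\lambda_{g,x}$ is a nonzero bilinear form in which $p_g$ and $p'_g$ are nonconstant.

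Factors of a polynomial that is homogeneous in $w$ and in $f$ are themselves homogeneous in both. Hence one of $p_g,p'_g$ is a linear form in $w$, the other is a linear form in $f$, and $\lambda_{g,x}$ is constant. The summand thus equals $v_g\lambda_{g,x}$.

For each product that has a nonzero summand for some $x$, let $\alpha_r$ and $\beta_r$ be its operands, and let $\gamma_r(x)=\lambda_{g,x}(0)$. Use zero terms for the other products. Both claims of Lemma 1 follow. ∎

## Appendix B: Two Inequalities for a Single Product

Both proofs treat one feature first. They then use the standard induction by which Loomis–Whitney and Brascamp–Lieb inequalities extend to product spaces.

### Proof of Lemma 3

**One split.** Let $H$ be the set of six triples $(x,b,z)\in\{0,1\}^3$ with $z\in\{x,b\}$. A product set inside $H$ has at most two elements. Indeed, if $z$ takes both values, then $x$ and $b$ must be fixed and different. If $z$ is fixed, then $x$ or $b$ must be fixed at $z$.

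Let $Q$ be a product probability distribution on $\{0,1\}^3$, and put $N(Q)=(\sum_H\sqrt Q)^2\le6$. For $1/2<\theta<1$, Hölder's inequality gives

$$
\sum_HQ^\theta\le Q(H)^{2\theta-1}N(Q)^{1-\theta}.
$$

If $Q(H)=1$, the support of $Q$ is a product set inside $H$, so $N(Q)\le2$. By compactness, there is an $\epsilon\in(0,1)$ such that $Q(H)\ge1-\epsilon$ implies $N(Q)\le2+\eta$.

Choose $\theta$ so close to $1$ that $(1-\epsilon)^{2\theta-1}6^{1-\theta}\le1$. Whether or not $Q(H)\ge1-\epsilon$, we then have $\sum_HQ^\theta\le(2+\eta)^{1-\theta}$.

Take $Q$ proportional to $\gamma(x)\beta(b)\alpha(z)$ for nonnegative functions on $\{0,1\}$. This gives

$$
\frac14\sum_H\bigl(\gamma(x)\beta(b)\alpha(z)\bigr)^\theta\le C\Bigl(\mathbb E\gamma\cdot\mathbb E\beta\cdot\sum_z\alpha(z)\Bigr)^\theta. \tag{9}
$$

**Induction on the tree.** For a single leaf, the lemma is Jensen's inequality. Otherwise, let the root test feature $j$, which does not appear again below it.

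Fix $x_j$, $b_j$ and a side $z\in\{x_j,b_j\}$. Apply the induction hypothesis to the subtree on side $z$, with $\gamma$ and $\beta$ restricted to the fixed values. The resulting bound is

$$
\Bigl(\mathbb E[\gamma\mid x_j]\cdot\mathbb E[\beta\mid b_j]\cdot\sum_{l\text{ on side }z}\alpha(l)\Bigr)^\theta .
$$

Sum these bounds over $(x_j,b_j,z)\in H$ with weight $1/(4C)$ and apply (9). This proves the lemma. ∎

### Proof of Lemma 4

**One feature.** Normalize $\|\gamma\|_1=\|\beta\|_1=\|\alpha\|_2=1$. Put $a=|\gamma|^{3/4}$, $c=|\beta|^{3/4}$ and $d=|\alpha|^{3/4}$. Then $\|a\|_{4/3}=\|c\|_{4/3}=\|d\|_{8/3}=1$, and the sum in the lemma is at most

$$
\langle a,d\rangle\|c\|_1+\langle c,d\rangle\|a\|_1 .
$$

Let $\epsilon=q^{-1/12}$, and let $J$ be the set of bins where $d>q^{-1/4}$. Then

$$
|J|\le q^{2/3},\qquad\|d_J\|_4\le1,\qquad\|d_{J^c}\|_4\le\epsilon .
$$

The last bound holds because $d^4\le q^{-1/3}d^{8/3}$ outside $J$.

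Let $a_1,a_2$ be the $4/3$-norms of $a$ on $J$ and on $J^c$, and define $c_1,c_2$ in the same way. Hölder's inequality gives

$$
\langle a,d\rangle\le a_1+\epsilon,
\qquad
\|c\|_1\le|J|^{1/4}c_1+q^{1/4}c_2\le q^{1/4}(c_2+\epsilon).
$$

The same bounds hold with $a$ and $c$ exchanged. The sum is therefore at most

$$
q^{1/4}\bigl[(a_1+\epsilon)(c_2+\epsilon)+(a_2+\epsilon)(c_1+\epsilon)\bigr].
$$

We have $a_1^2+a_2^2\le a_1^{4/3}+a_2^{4/3}=1$, and likewise for $c$. By the Cauchy–Schwarz and triangle inequalities, the bracket is at most $(1+\sqrt2\,\epsilon)^2$. This proves the case $k=1$.

**Induction on $k$.** Fix the last coordinates $(x_k,b_k,z_k)$ and apply the induction hypothesis to the corresponding slices. Then apply the case $k=1$ to the three vectors of slice norms

$$
\bigl(\|\gamma(\cdot,y)\|_1\bigr)_y,\qquad\bigl(\|\beta(\cdot,y)\|_1\bigr)_y,\qquad\bigl(\|\alpha(\cdot,y)\|_2\bigr)_y .
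$$

Their $1$-, $1$- and $2$-norms are $\|\gamma\|_1$, $\|\beta\|_1$ and $\|\alpha\|_2$, respectively. This proves the lemma. ∎
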